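# STRONG APPROXIMATION OF THE EMPIRICAL DISTRIBUTION FUNCTION IN THE NON-I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\mathbb F_N$ be the empirical df of $X_1,\dots,X_N$, let $\bar F_N$ be its expectation, and put $Z_N=N(\mathbb F_N-\bar F_N)$. It is shown that $Z_N$ can be coupled with a Gaussian process $G_N$ having the same covariance, as follows.

(a) For independent real rv's with arbitrary df's, $|Z_N(x)-G_N(x)|\le C\log(2+N\min(\bar F_N(x),1-\bar F_N(x)))+z$ for all $x$, except with probability $Ce^{-cz}$. The constants are absolute and the logarithmic order is optimal.

(b) For strongly Rayleigh samples in $\mathbb R^d$, a class of dependent samples that includes determinantal projection processes, $\sup|Z_N-G_N|=O((\log N)^{d+2})$ with high probability. This exponent is not claimed to be optimal.

The proof of (a) rests on a coupling of random signs with normal rv's along the rows of any totally unimodular matrix.

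KEY WORDS & PHRASES: *Empirical distribution function, strong approximation, strongly Rayleigh measure, total unimodularity.*

## 1. NOTATION AND RESULTS

Let $X_1,\dots,X_N$ be random variables (rv's) or random vectors with distribution functions (df's) $F_1,\dots,F_N$. Write $\mathbb F_N$ for their empirical df, $\bar F_N=N^{-1}\sum_nF_n$, and $Z_N=N(\mathbb F_N-\bar F_N)$. By $G_N$ we denote a centered Gaussian process with right-continuous paths and the covariance of $Z_N$. For independent real rv's this covariance is $\sum_n\{F_n(x\wedge y)-F_n(x)F_n(y)\}$. In the real case put $m_N(x)=N\min(\bar F_N(x),1-\bar F_N(x))$.

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. In connection with Theorem 2 they may depend on the dimension $d$.

**THEOREM 1.** *Independent real rv's $X_1,\dots,X_N$ with arbitrary df's can be coupled with $G_N$ so that, for all $z\ge0$,*
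$$\Pr\big(|Z_N(x)-G_N(x)|\le C\log(2+m_N(x))+z\ \text{ for all }x\big)\ge1-Ce^{-cz}.$$

**COROLLARY.** *Let $\mathbb W$ be a Wiener process. For independent real rv's, $k\ge2$ and $\lambda>0$,*
$$\Pr\Big(\Big|\frac{\mathbb F_N(x)}{\bar F_N(x)}-1\Big|\le\frac{\lambda}{\sqrt k}\ \text{ whenever }N\bar F_N(x)\ge k\Big)\ge\Pr\Big(\sup_{[0,1]}|\mathbb W|\le\lambda\Big)-\frac{C\log k}{\sqrt k}.$$

Call $X_1,\dots,X_N$ a *strongly Rayleigh sample* if $E\prod_n\phi(X_n)\ne0$ for every measurable $\phi$ that takes finitely many values, all in the open upper half-plane $\mathbb H$. This is the condition of BORCEA, BRÄNDÉN and LIGGETT [4]. It holds for independent observations and for sampling without replacement. It also holds for the $N$ points of a determinantal process with an orthogonal projection kernel, such as the eigenvalues of a complex Ginibre matrix or the edges of a uniform spanning tree.

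**THEOREM 2.** *Let $N\ge3$ and $a\ge1$. Every strongly Rayleigh sample of size $N$ in $\mathbb R^d$ has a coupling with $G_N$, which may depend on $a$, such that*
$$\Pr\Big(\sup_x|Z_N(x)-G_N(x)|>Ca^2(\log N)^{d+2}\Big)\le N^{-a}.$$

VAN ZUIJLEN [20] showed that the linear bounds on $\mathbb F_N$ in terms of $\bar F_N$ hold uniformly in all continuous $F_n$. Theorem 1 gives the same uniformity for the Gaussian approximation of the whole process, with an error that decreases in the tails. The argument in [20] uses that every count is a sum of independent indicators. Strongly Rayleigh samples share this property, which suggests Theorem 2.

For i.i.d. rv's, Theorem 1 is due to KOMLÓS, MAJOR and TUSNÁDY [11] and, in its weighted form, to MASON and VAN ZWET [15]. Already there the order $\log N$ cannot be improved. The dyadic construction uses that different cells are independent given their counts, and this fails for unequal df's.

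Inequalities and weak convergence for unequal df's are treated in [19]. SAKHANENKO's theorem [17] concerns partial sums, whose increments are independent. The Hungarian constructions for function classes (see [6]) concern i.i.d. data, and the general couplings in [2] and [5] leave an error which on our scale is a power of $N$. For strongly Rayleigh measures a central limit theorem for finitely many counts is given in [9]. We know of no earlier polylogarithmic bound covering all independent samples or all strongly Rayleigh samples.

A matrix is *totally unimodular* (TU) if all its minors are $0$ or $\pm1$. Theorem 1 will be derived with the help of the following result.

**THEOREM 3.** *Let $M$ be TU with $n$ columns. A uniform $\varepsilon\in\{-1,1\}^n$ can be coupled with a standard normal $g\in\mathbb R^n$ so that $E\exp(c|\langle f,\varepsilon-g\rangle|)\le(2n)^C$ for every row $f$ of $M$.*

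Several ideas below are borrowed. Repeated halving comes from discrepancy theory [13], and smoothing by summands that are already Gaussian is used in [17]. Couplings by Stein identities appear in [7] and [3], and couplings along a martingale that gradually reveals the observation appear in [8]. The sampling argument in Lemma 2.1(c) follows [16].

Products of vectors are taken coordinatewise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms, and $\preceq$ for the semidefinite order. Couplings are combined by means of conditional distributions. We use five known facts.

**(A)** [1, Theorem 8.2.1]. Let $Y_t$, $0\le t\le t_1$, have weakly continuous laws. Suppose that $\frac d{dt}EF(Y_t)=E\langle b_t,\nabla F(Y_t)\rangle$ for smooth compactly supported $F$, where $\int E|b_t|^2dt<\infty$. Then there is a coupling with $Y_{t_1}-Y_0=\int\tilde b_t\,dt$, where $\tilde b_t$ is distributed as $E(b_t\mid Y_t)$.

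**(B)** [10, Chapter 5]. If $g,g'$ are jointly Gaussian standard normal vectors with cross-covariance $3^{-1/2}I$, then $\|E(h(g')\mid g)\|_4\le\|h(g')\|_2$. On the $k$-th Wiener chaos, $\|\cdot\|_p\le p^{k/2}\|\cdot\|_2$ for $p\ge2$.

**(C)** [14, Corollary 1.5]. If $\sum u_iu_i^T\preceq I$ and all $|u_i|^2\le1/16$, the indices can be split into 16 classes, each with $\|\sum u_iu_i^T\|\le1/4$.

**(D)** [18, Theorem 19.3]. Any set of columns of a TU matrix has a signed sum with entries in $\{0,\pm1\}$.

**(E)** If $Ee^{\langle u,a\rangle}\le e^{|u|^2}$ for all $u$, then $Ee^{\theta|\Gamma a|^2}\le\exp(4\theta\|\Gamma\|_{HS}^2)$ for $0\le8\theta\|\Gamma\|^2\le1$. To see this, write $e^{\theta|y|^2}=Ee^{\sqrt{2\theta}\langle g,y\rangle}$.

## 2. LEMMAS ON TOTALLY UNIMODULAR MATRICES

Let $M$ be TU with $n$ columns, indexed by $x$, and with rows $f$. For weights $v_f\ge0$ with total $V$ put
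$$W=\sum_fv_fff^T,\qquad R=(I+W)^{-1},\qquad P=I-R,\qquad s(x)=P(x,x).$$
We call $P$ the *smoother* of $v$. It increases with $v$, and $0\preceq P\preceq I$, $P\preceq W$.

**LEMMA 2.1.**

(a) *$\|Rf\|_\infty\le1$ for every row $f$.*

(b) *$\operatorname{tr}P\le\log\det(I+W)\le2\sqrt{nV}$.*

(c) *$|s|^2\le CV$.*

(d) *For each $b>0$ there are weights with $V=n/b^2$ and $\langle f,Rf\rangle\le2b$ for all rows $f$.*

PROOF. (a): Adjoin the rows of $I$ to $M$, with weight one; the matrix remains TU. For a set $S$ of $n-1$ rows let $w_S$ be the product of their weights, and let $[S,y]$ be the determinant of these rows together with $y$. The Cauchy–Binet formula gives
$$\det(I+W)\langle y,Re_x\rangle=\sum_Sw_S[S,y][S,e_x].$$
Since $[S,f]$ and $[S,e_x]$ lie in $\{0,\pm1\}$, we get $|\langle f,Re_x\rangle|\le R(x,x)\le1$.

(b): The first inequality holds for each eigenvalue. Expansion in squared minors of $M$ gives $\det(I+W)\le\sum_kV^kn^k/k!^2\le e^{2\sqrt{nV}}$.

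(c): Let the $\eta_x$ be independent indicators with means $p_x=\tau s(x)$, where $\tau=2^{-10}$. By (D) there are signs $\sigma$, depending on $\eta$, with $\|M(\eta\sigma)\|_\infty\le1$. Hence
$$V\ge\langle\eta\sigma,P(\eta\sigma)\rangle=\sum_x\eta_xs(x)+O,\tag{2.1}$$
where $O$ is the off-diagonal part.

For nonnegative vectors $a,b$ let $\Lambda(a,b)$ be the maximum of $\langle a\sigma,P(b\sigma')\rangle$ over sign vectors $\sigma,\sigma'$. It is symmetric and nondecreasing in $a$ and $b$. Now $O$ is four times the average of $\langle\eta\sigma1_S,P(\eta\sigma1_{S^c})\rangle$ over all sets $S$. Therefore $E|O|\le4E\Lambda(\eta,\eta')$, with $\eta'$ an independent copy of $\eta$.

We have $\Lambda(\eta,b)=\max_{\sigma'}\sum_x\eta_x|P(b\sigma')(x)|$. Symmetrization and the contraction principle [12, Chapter 4] give, with independent signs $\varepsilon_x$,
$$E\Lambda(\eta,b)-\Lambda(p,b)\le2\sum_yb_yE\Big|\sum_x\varepsilon_x\eta_xP(x,y)\Big|\le2\sum_yb_y\Big(\sum_xp_xP(x,y)^2\Big)^{1/2}.$$
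Apply this in each argument, and use Cauchy–Schwarz and $\sum_yP(x,y)^2\le s(x)$. This yields
$$E\Lambda(\eta,\eta')\le\Lambda(p,p)+4|p|\langle p,s\rangle^{1/2}\le(\tau^2+4\tau^{3/2})|s|^2.$$
Taking expectations in (2.1) gives $V\ge(\tau-4\tau^2-16\tau^{3/2})|s|^2\ge\tau|s|^2/4$.

(d): Maximize $\log\det(I+W)$ over weights with total $V$. At the maximum, each partial derivative $\langle f,Rf\rangle$ is at most the $v$-average of these derivatives. That average is $\operatorname{tr}P/V\le2b$. ∎

A *chain* is a sequence of matrices $0=P_0\preceq P_1\preceq\dots\preceq P_J=I$. Given a chain, a row $f$ and a vector $\phi$, put
$$Q_j=P_j-P_{j-1},\qquad r_j=(I-P_j)f,\qquad\phi_j=\langle\phi,Q_j\phi\rangle^{1/2},\qquad\phi_0=0.$$
Then $\sum\phi_j^2=|\phi|^2$, $|Q_j\phi|\le\phi_j$ and $(Q_j\phi)(x)^2\le\phi_j^2Q_j(x,x)$. Suppose that for every row
$$\|r_j\|_\infty\le1\ \text{ for all }j,\qquad\sum_xr_j(x)^2P_i(x,x)\le C2^{-(j-i)/2}\ \text{ for }i<j.\tag{2.2}$$
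Then $|r_jQ_i\phi|\le C2^{-(j-i)/4}\phi_i$ for $i\le j+1$, and Young's convolution inequality gives
$$\sum_{j=0}^{J-1}\sum_{i=1}^{j+1}(\phi_j+\phi_{j+1})\,|r_jQ_i\phi|\le C|\phi|^2.\tag{2.3}$$

Let $I_B$ denote the coordinate projection onto a set $B$ of columns.

**LEMMA 2.2.** *The columns can be split into blocks $B_1,\dots,B_L$, with $L\le1+64\log n$, which have the following properties.*

(a) *There is a $K\succeq0$ with $\langle f,Kf\rangle\le CL$ for all rows, such that $I_{B_l}\preceq2I_{B_1\cup\dots\cup B_{l-1}}+8K$ for all $l$.*

(b) *On each block there is a chain such that every row, restricted to the block, satisfies (2.2) and*
$$\sum_j|Q_jf|\max_xP_j(x,x)\le C.\tag{2.4}$$

PROOF. We shall find a block $B$ of size at least $n/64$ that satisfies (b) and
$$I_B\preceq2I_{B^c}+8R^2,\qquad\text{where }|Rf|^2\le128\text{ for all rows}.\tag{2.5}$$
It is taken as the last block, and the construction is repeated on the remaining columns. Then $K$ is the sum of the matrices $R^2$, extended by zeros.

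Take the weights of Lemma 2.1(d) with $b=64$. Then $|Rf|^2\le128$ and $\operatorname{tr}P\le n/32$, so at least $n/2$ columns have $s(x)\le1/16$. Apply (C) to their vectors $P^{1/2}e_x$. We obtain a set $B'$ of size $n'\ge n/32$ with $\|I_{B'}P\|\le1/2$. For any $B\subset B'$,
$$|I_B\phi|\le\tfrac12|\phi|+|R\phi|\le\tfrac12|I_B\phi|+\tfrac12|I_{B^c}\phi|+|R\phi|,$$
which implies (2.5).

Now restrict $M$ to $B'$. Put $b_k=2^{k^2}$ and let $J\ge1$ be minimal with $b_J\ge n'$. For $1\le k<J$ let $v^{(k)}$ be the sum of the weights given by Lemma 2.1(d) for $b=b_k,\dots,b_{J-1}$. Its total is at most $2n'/b_k^2$.

Delete columns one at a time. A column $x$ is deleted if, for some $k$, the smoother of $v^{(k)}$ on the current columns has $s(x)>6\cdot2^k/b_k$. Deleting $x$ multiplies each $\det(I+W)$ by the corresponding $1-s(x)$. For $v^{(k)}$ the logarithm of this determinant starts below $3n'/b_k$ and stays nonnegative. Thus $k$ causes fewer than $2^{-k}n'/2$ deletions, and the final set $B$ has more than $n'/2$ columns.

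Let $P_{J-k}$ be the smoother of $v^{(k)}$ on $B$, and put $P_0=0$, $P_J=I$. The quantity
$$\langle f,Rf\rangle=\max_y\{2\langle f,y\rangle-\langle y,(I+W)y\rangle\}$$
decreases when weights are added or columns deleted. Hence for $0\le k\le J$,
$$|r_{J-k}|^2\le2b_k,\qquad P_{J-k}(x,x)\le6\cdot2^k/b_k.$$
For $h\ge1$ we have $2^{k+h}b_k/b_{k+h}\le2^{1-h}$. Together with Lemma 2.1(a) this gives (2.2). Finally, (2.4) follows from $Q_jf=r_{j-1}-r_j$ and $\sum_k2^kb_{k+1}^{1/2}/b_k<\infty$. ∎

## 3. PROOF OF THEOREM 3

We first show that, in the presence of some Gaussian noise, one block can be made Gaussian with an error of order one.

**LEMMA 3.1.** *Let $B$ be a block. Let $\varepsilon,\xi\in\mathbb R^B$ be independent, with $\varepsilon$ a uniform sign vector and $\xi$ standard normal. They can be coupled with a standard normal $g$ so that $D=\varepsilon+8^{-1/2}\xi-(9/8)^{1/2}g$ satisfies $Ee^{c|\langle f,D\rangle|}\le C$ for every row $f$.*

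PROOF. For $0\le t\le1$ put $\alpha=\sqrt{1-t}$ and $\beta=\sqrt{t+1/16}$. With new independent standard normal vectors $\xi',\zeta$, let
$$U_t=\alpha\varepsilon+\beta\xi',\qquad Y_t=U_t+\zeta/4.$$
We have to couple $Y_0$ with $Y_1$. In one coordinate, with $\upsilon$ independent and uniform on $[-1,1]$, integration by parts gives
$$\tfrac d{dt}Eh(U_t)=\tfrac12E\{h''(U_t)-h''(\alpha\upsilon+\beta\xi')\}=\tfrac\alpha2E\{\upsilon h'''(\alpha\upsilon+\beta\xi')\}=E\{a_t(U_t)h'''(U_t)\}.$$
Here, with $\varphi$ the $N(0,\beta^2)$ density,
$$a_t(u)=\frac\alpha2\,\frac{E\,\upsilon\varphi(u-\alpha\upsilon)}{E\,\varphi(u-\alpha\varepsilon)}.$$
This function is odd, and $|a_t|\le e^{\alpha^2/(2\beta^2)}\le e^8$. Thus
$$\tfrac d{dt}EF(Y_t)=\sum_xE\{a_x\partial_x^3F(Y_t)\},$$
where the $a_x=a_t(U_t(x))$ are independent, symmetric, bounded, and independent of $\zeta$.

Use the chain of Lemma 2.2(b). With $h=P_je_x$ and $h'=P_{j-1}e_x$ put
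$$H_{xj}=hh^T+\tfrac12(hh'^T+h'h^T)+h'h'^T.$$
Telescoping the cubes gives $\partial_x^3F=\sum_j\langle\nabla^3F,Q_je_x\otimes H_{xj}\rangle$. Two integrations by parts in $\zeta$ now show that (A) applies with
$$b_t=16\sum_{x,j}a_x(\zeta^TH_{xj}\zeta-\operatorname{tr}H_{xj})\,Q_je_x.$$
Hence $\langle f,b_t\rangle=16(\zeta^TA\zeta-\operatorname{tr}A)$, where $A=\sum_xa_xA_x$ and $A_x=\sum_j(Q_jf)(x)H_{xj}$.

Since $\|H_{xj}\|_{HS}\le3P_j(x,x)$, Minkowski's inequality and (2.4) give
$$\sum_x\|A_x\|_{HS}^2\le C.\tag{3.1}$$
Next, for a vector $\phi$ put $y_j=P_j\phi$ and $y_{-1}=0$. Summation by parts yields
$$\langle\phi,A\phi\rangle=\sum_xa_x\sum_{j=0}^{J-1}\big[r_j\,(y_{j+1}-y_{j-1})(y_{j+1}+y_j+y_{j-1})\big](x).$$
Here $|y_{j+1}-y_{j-1}|\le\phi_j+\phi_{j+1}$ and $y_j=\sum_{i\le j}Q_i\phi$. So (2.3) gives $\|A\|\le C$ for all values of the $a_x$.

For $|\theta|\le c$ it follows that
$$E\exp\{\theta(\zeta^TA\zeta-\operatorname{tr}A)\}\le E\exp(2\theta^2\|A\|_{HS}^2)\le C,$$
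where the last step uses (3.1) and (E). Now apply (A) and Jensen's inequality. ∎

We treat the blocks in order. The noise needed for each block is taken from a Gaussian vector $\Xi_l\in\mathbb R^n$ with covariance $K+\frac14I_{B_1\cup\dots\cup B_l}$. Start with $\Xi_0\sim N(0,K)$. Step $l$ uses only $\Xi_{l-1}$ and new randomness, and has three parts.

1. By Lemma 2.2(a), write $\Xi_{l-1}=\Xi'+8^{-1/2}\xi_l$, where $\xi_l$ is standard normal on $B_l$ and $\Xi'$ is an independent Gaussian vector.
2. Draw new signs $\varepsilon_l$ on $B_l$. Given $(\varepsilon_l,\xi_l)$, draw $g_l$ as in Lemma 3.1, with error $D_l$.
3. Write $g_l=(1/3)^{1/2}g_l'+(2/3)^{1/2}g_l''$ with independent standard normal $g_l',g_l''$, and put $\Xi_l=\Xi'+(3/8)^{1/2}g_l'$.

By induction, $\Xi_l,g_1'',\dots,g_l''$ are independent Gaussian vectors and $\Xi_l$ has the stated covariance. Also
$$\Xi_{l-1}+\varepsilon_l=\Xi_l+(3/4)^{1/2}g_l''+D_l.$$
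The vector $\Xi_L+(3/4)^{1/2}\sum_lg_l''$ has covariance $I+K$. It can therefore be written as $g+\Xi^*$, with $g$ standard normal and $\Xi^*\sim N(0,K)$. With $\varepsilon=\sum\varepsilon_l$ we obtain
$$\varepsilon-g=\Xi^*-\Xi_0+\sum_lD_l.\tag{3.2}$$

The errors $D_l$ are dependent. However, for $\Phi_l=\exp(c|\langle f,D_l\rangle|/4)$ we claim that
$$E\prod_l\Phi_l\le\prod_l\|\Phi_l\|_4\le C^L.\tag{3.3}$$
Put $h_L=1$ and $h_{l-1}(\Xi_{l-1})=E(\Phi_lh_l(\Xi_l)\mid\Xi_{l-1})$. The left side of (3.3) equals $Eh_0(\Xi_0)$. In step $l$ let $H=E(h_l(\Xi_l)\mid\Xi',g_l)$. The vector $\Xi'$ is independent of $(\varepsilon_l,\xi_l,g_l)$. Conditioning on $\Xi'$ and using Cauchy–Schwarz and (B), we find
$$Eh_{l-1}(\Xi_{l-1})^2\le E\Phi_l^2H^2\le\|\Phi_l\|_4^2\,E\{E(H^4\mid\Xi')^{1/2}\}\le\|\Phi_l\|_4^2\,Eh_l(\Xi_l)^2.$$
This proves (3.3).

The rv's $\langle f,\Xi_0\rangle$ and $\langle f,\Xi^*\rangle$ are normal with variance at most $CL$. The theorem now follows from (3.2), (3.3) and Hölder's inequality. ∎

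## 4. PROOF OF THEOREM 1

### Reduction to a grid

We carry out this step for a strongly Rayleigh sample in $\mathbb R^d$, since it is needed again in Section 5. Let $\bar F_{(k)}$ be the $k$-th marginal of $\bar F_N$. With independent uniform $\upsilon_{nk}\in(0,1)$, define $T_n\in[0,N]^d$ by
$$T_{nk}=N\{(1-\upsilon_{nk})\bar F_{(k)}(X_{nk}-)+\upsilon_{nk}\bar F_{(k)}(X_{nk})\}.$$
Then $\sum_n\Pr(T_{nk}\le t)=t$ for $0\le t\le N$. Almost surely, $X_{nk}\le x$ if and only if $T_{nk}\le N\bar F_{(k)}(x)$. It therefore suffices to couple
$$Z(t)=\sum_n\{1(T_n\le t)-\Pr(T_n\le t)\}$$
with a centered Gaussian process $G$ having its covariance.

Let $\phi$ take values in $\mathbb H$ and be constant on the cells of a finite grid. Then $E(\phi(T_n)\mid X_n)$ is a finitely valued function of $X_n$, the same for all $n$, with values in $\mathbb H$. So the generating polynomial of the cell counts has no zeros with all variables in $\mathbb H$. In particular the count in a union of cells has a real-rooted generating polynomial, and is distributed as a sum of independent indicators.

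It follows that $\operatorname{Var}(Z(s)-Z(t))\le2\|s-t\|_1$. By Dudley's entropy bound, $G$ is continuous and its oscillation on a unit cube has uniformly subgaussian tails. The oscillation of $Z$ on a unit cube is at most $d$ plus the counts in $d$ slabs, each of mean one. Thus, under any coupling,
$$E\exp\big(c\cdot\text{oscillation of }Z-G\text{ on a unit cube}\big)\le C.\tag{4.1}$$
It remains to couple $Z$ and $G$ at integer points.

### Comparison of covariances

**LEMMA 4.1.** *Let $M$ be TU, with its $n$ columns arranged in pairs. Let $\delta$ be uniform among the sign vectors with opposite signs in each pair, and let $D_\delta=\operatorname{diag}\delta$. For each value of $\delta$ there are jointly Gaussian centered vectors $g^\pm$ with covariances $I\pm D_\delta$, such that $\Psi_f=\operatorname{Var}\langle f,g^+-g^-\rangle$ satisfies $Ee^{c\Psi_f}\le(2n)^C$ for every row $f$.*

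PROOF. Put $a_j=4^j/n$ and $J=\lceil\log_2n\rceil$. Given probability vectors $w_1,\dots,w_{J-1}$ on the rows, let $P_j$ be the smoother of $\sum_{i\le j}a_iw_i$. Complete the chain by $P_0=0$ and $P_J=I$. By Lemma 2.1(c), and since $a_J\ge n$, the diagonal $s_j$ of $P_j$ satisfies $|s_j|\le C\sqrt{a_j}$ for all $j$. For $0\le j<J$ define
$$u_j=\sum_{i\le j+1}2^{(j-i)/2}s_i,\qquad c_j(f)=\sum_xr_j(x)^2u_j(x).$$
Then $|u_j|\le C\sqrt{a_j}$, so $c_0(f)\le\sqrt n\,|u_0|\le C$. For $j\ge1$ the inequality $RWR\preceq P$ gives $a_j\sum_fw_j(f)r_j(x)^2\le s_j(x)$. Hence
$$\bar c_j:=\sum_fw_j(f)c_j(f)\le\langle s_j,u_j\rangle/a_j\le C.$$

Consider the continuous map that replaces each $w_j(f)$ by $w_j(f)+(c_j(f)-\bar c_j)^+$ and renormalizes. By Brouwer's theorem it has a fixed point. There, some row in the support of $w_j$ has $c_j(f)\le\bar c_j$, so the normalizing factor is one. Consequently $c_j(f)\le\bar c_j$ for every row. With these weights (2.2) holds, and its second part holds for all $i\le j+1$.

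Put $R_j=I-P_j$ and $\Theta=\frac12\sum_jQ_jD_\delta(R_{j-1}+R_j)$. Then
$$\Theta+\Theta^T=\sum_j(R_{j-1}D_\delta R_{j-1}-R_jD_\delta R_j)=D_\delta.$$
For standard normal $g$, the vector $(I\pm\Theta^T)g$ has covariance $I\pm D_\delta+\Theta^T\Theta$. Split off an independent $N(0,\Theta^T\Theta)$ summand from each, and call the remainders $g^\pm$. Then $\Psi_f\le16|\Theta f|^2$.

With $\bar r_j=(r_{j-1}+r_j)/2$ we have $\Theta f=\Gamma\delta$, where $\Gamma=\sum_jQ_j\operatorname{diag}\bar r_j$. Cauchy–Schwarz and $\sum Q_j=I$ give
$$\|\Gamma\|_{HS}^2\le\sum_{j,x}\bar r_j(x)^2Q_j(x,x)\le CJ.$$
By $\|\bar r_i\|_\infty\le1$ and (2.3),
$$|\Gamma^T\phi|^2=\Big|\sum_j\bar r_jQ_j\phi\Big|^2\le2\sum_{i\le j}\phi_j|\bar r_jQ_i\phi|\le C|\phi|^2.$$
Now (E) applies to $\delta$ and completes the proof. ∎

**REMARK.** Fix an order of the columns, with pairs adjacent in Lemma 4.1. In Theorem 3 and Lemma 4.1 the bound $(2n)^C$ may then be replaced by $(2\nu)^C$ for each row that vanishes after column $\nu\ge1$. Indeed, cut the columns after positions $2^{2^k}$, $k\ge0$, and couple the groups independently. The bounds for the groups met by the row multiply, and the product is at most $(2\nu)^{8C}$.

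### The construction

Let the observations be real and independent, and $N\ge2$. Put $m(t)=\min(t,N-t)$, and let $\Sigma$ be the covariance matrix of $Z(1),\dots,Z(N-1)$. At $0$ and $N$ both processes vanish.

Choose $J$ with $2^J\ge N$, and take $2^J$ independent copies of each $\lceil T_n\rceil$. We perform rounds $j=J,\dots,1$. In round $j$ the $2^j$ surviving copies of each variable are paired, and a sign selects one member of each pair. The signs will be uniform given the past, so the survivors stay independent and keep their laws.

Let $S_j(t)$ be $2^{-j}$ times the number of survivors not exceeding $t$ when $2^j$ copies of each variable remain. Then $S_0(t)-t$ has the law of $Z$ on the grid, and
$$S_{j-1}-S_j=2^{-j}M\varepsilon.$$
Here $M$ has a column $t\mapsto1(\tau\le t)-1(\tau'\le t)$ for each pair $(\tau,\tau')$. The columns are independent and $EMM^T=2^j\Sigma$. Every matrix of such columns is TU, because each column is, up to sign, the indicator of an interval.

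Order the columns by the least value of $m$ on their support. Row $t$ then vanishes after column $1+\nu$, where $\nu$ counts the survivors outside $(m(t),N-m(t)]$. This count is a sum of independent indicators with mean $2^{j+1}m(t)$. Theorem 3 and the remark, applied given $M$, provide $\varepsilon$ and $Y'\sim N(0,MM^T)$ with
$$E\exp(c|(M\varepsilon-Y')(t)|)\le E(2+2\nu)^C\le(2^jm(t))^{C}.\tag{4.2}$$

Next we replace $MM^T$ by its expectation. Take two independent copies of $M$ and pair their corresponding columns. Order the pairs by the least value of $m$ on their joint support, and apply Lemma 4.1 with the remark. The matrices $M^+$ and $M^-$, formed by the columns with $\delta=1$ and $\delta=-1$, are again independent copies of $M$.

After division by $\sqrt2$, the lemma gives a joint covariance matrix with diagonal blocks $M^+M^{+T}$ and $M^-M^{-T}$. Its conditional expectation given $M^+$ is a joint covariance matrix with diagonal blocks $M^+M^{+T}$ and $2^j\Sigma$. The variance of the difference at $t$ is linear in the joint covariance. By Jensen's inequality, its exponential moment is at most $(2^jm(t))^C$, just as in (4.2).

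Use this joint covariance, evaluated at $M^+=M$, to draw $Y_j$ given $Y'$. Given the past, $Y_j$ has the fixed law $N(0,2^j\Sigma)$, so the $Y_j$ are independent. The error $D_j=M\varepsilon-Y_j$ of round $j$ satisfies
$$Ee^{c|D_j(t)|}\le(2^jm(t))^C.$$

With an independent $Y_0\sim N(0,\Sigma)$ put $G=\sum_{j=1}^J2^{-j}Y_j+2^{-J/2}Y_0$. This vector has covariance $\Sigma$, and
$$Z(t)-G(t)=\sum_j2^{-j}D_j(t)+(S_J(t)-t)-2^{-J/2}Y_0(t).$$
The last two terms are subgaussian with absolute constants, because $2^J\ge N$. Hölder's inequality with exponents $2^j$ gives $Ee^{c|Z(t)-G(t)|}\le(2+m(t))^C$.

By (4.1), a bound of the same form holds for the supremum over $[t,t+1]$. Markov's inequality then gives, for $t=0,\dots,N-1$,
$$\Pr\Big(\sup_{[t,t+1]}|Z-G|>C\log(2+m(t))+z\Big)\le(2+m(t))^{-2}e^{-cz}.$$
Summation over $t$ proves Theorem 1. ∎

PROOF OF THE COROLLARY. Take $z=c^{-1}\log k$. Except with probability $C/k$, we have $|Z(t)-G(t)|/t\le Ck^{-1}\log k$ for all $t\ge k$. Variances are bounded by second moments, so the covariance of $G$ is dominated in the semidefinite order by that of $\mathbb W$. Anderson's inequality and time inversion give
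$$\Pr\Big(\sup_{k\le t\le N}|G(t)|/t\le y\Big)\ge\Pr\Big(\sup_{[0,1]}|\mathbb W|\le y\sqrt k\Big).$$
The last supremum has a bounded density, and the corollary follows. ∎

## 5. PROOF OF THEOREM 2

Call a polynomial *stable* if it is homogeneous, has nonnegative coefficients, and has no zeros with all variables in $\mathbb H$. We write $e^\theta$ for the coordinatewise exponential and $\mathbf 1$ for the vector of ones.

**LEMMA 5.1.** *Let $q$ be stable and $\partial_xq\not\equiv0$. Then $\partial_xq$ is stable. The gradient $\nu$ of $\psi(\theta)=\log(q/\partial_xq)(e^\theta)$ at $0$ is a probability vector, and its Hessian $\Delta$ at $0$ satisfies $\pm\Delta\preceq\operatorname{diag}\nu-\nu\nu^T$.*

PROOF. Factoring $q$ in the variable $z_x$ shows that $\operatorname{Im}(\partial_xq/q)\le0$ when all variables lie in $\mathbb H$. By the open mapping theorem this ratio has no zeros there. So $\partial_xq$ is stable, and $\phi=q/\partial_xq$ has $\operatorname{Im}\phi\ge0$. Considering $\phi(\mathbf 1+iy)$ for small positive vectors $y$ gives $\nu\ge0$. Since $\phi$ is homogeneous of degree one, $\sum_y\nu(y)=1$.

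For real $f$ and large $w$,
$$\phi(f+w\mathbf 1)=w\phi(\mathbf 1)+\langle\nabla\phi(\mathbf 1),f\rangle+\frac{\langle f,\nabla^2\phi(\mathbf 1)f\rangle}{2w}+O(w^{-2}).$$
By the Nevanlinna representation, the imaginary part is at least $\phi(\mathbf 1)\operatorname{Im}w$ for $w\in\mathbb H$. Hence $\nabla^2\phi(\mathbf 1)\preceq0$, which says that $\Delta\preceq\operatorname{diag}\nu-\nu\nu^T$. The same argument applies to $1/\phi(1/z)$, for which $\nu$ is unchanged and $\Delta$ changes sign. ∎

**LEMMA 5.2.** *Let $S$ be a vector of counts whose generating polynomial $q$ is stable of degree $N$. Let $V$ be a matrix whose columns have norm at most $1/2$, and let $p\ge\max(2,\log N)$. Then $S$ can be coupled with a Gaussian vector $S^*$ having the same mean and covariance, so that for all $\theta$,*
$$\|\langle\theta,V(S-S^*)\rangle\|_p\le Cp^2|\theta|.$$

PROOF. *Step 1: revealing the points.* Reveal each of the $N$ points at an independent standard exponential time. Let $\alpha_t$ be the vector of revealed counts. Given the history and $\alpha_t=\alpha$, the remaining counts have generating polynomial proportional to the stable polynomial $q_\alpha=\partial^\alpha q$. Thus $\alpha_t$ is a Markov chain that jumps by $e_x$ at rate $\rho_x=\partial_xq_\alpha(\mathbf 1)/q_\alpha(\mathbf 1)$.

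Let $\mu_\alpha$ and $\Gamma_\alpha$ be the conditional mean and covariance of $S$. For $\rho_x>0$ let $\psi_x,\nu_x,\Delta_x$ be as in Lemma 5.1, applied to $q_\alpha$. A jump by $e_x$ adds $\theta_x-\psi_x(\theta)$, up to a constant, to the conditional cumulant function. It therefore adds $u_x=e_x-\nu_x$ to $\mu_\alpha$ and $-\Delta_x$ to $\Gamma_\alpha$.

We have $\frac{\partial}{\partial\theta_x}\log q_\alpha(e^\theta)=e^{\theta_x-\psi_x(\theta)}$, and by homogeneity these functions have a constant sum. Differentiation gives
$$\Gamma_\alpha e_x=\rho_xu_x,\qquad\sum_x\rho_xu_x=0,\qquad\sum_x\rho_x(u_xu_x^T-\Delta_x)=0.\tag{5.1}$$
Put $L_x=\sum_y\nu_x(y)(e_x-e_y)(e_x-e_y)^T$. By (5.1) the array $\rho_x\nu_x(y)$ is symmetric. Together with Lemma 5.1 this yields
$$u_xu_x^T\preceq L_x,\qquad\pm\Delta_x\preceq L_x,\qquad\sum_x\rho_xL_x=2\Gamma_\alpha.\tag{5.2}$$
From now on replace these vectors and matrices by their images under $V$, that is, $u_x$ by $Vu_x$, $L_x$ by $VL_xV^T$, and so on. Then (5.2) and the last two identities in (5.1) persist, and $\operatorname{tr}L_x\le1$.

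Let $\lambda=C_0p$, with $C_0$ a large constant. Given $\alpha_t=\alpha$, let $Y_t$ be normal with mean $\mu_\alpha$ and covariance $\Sigma=\lambda I+\Gamma_\alpha$.

*Step 2: a velocity for a fixed state.* Let $\zeta\sim N(\mu_\alpha,\Sigma)$ and $\zeta_x\sim N(\mu_\alpha+u_x,\Sigma-\Delta_x)$. We construct $b=b(\zeta)$ with
$$\sum_x\rho_x\{EF(\zeta_x)-EF(\zeta)\}=E\langle b,\nabla F(\zeta)\rangle,\qquad\|\langle\theta,b\rangle\|_p\le Cp|\theta|.\tag{5.3}$$

Define symmetric tensors $\kappa_r$ by
$$\sum_r\kappa_r(z,\dots,z)=\sum_x\rho_x\big(e^{\langle u_x,z\rangle-\langle z,\Delta_xz\rangle/2}-1\big).$$
By (5.1), $\kappa_1=\kappa_2=0$. Comparing moment generating functions shows that, for polynomial $F$, the left side of the identity in (5.3) is $\sum_{r\ge3}\langle\kappa_r,E\nabla^rF(\zeta)\rangle$.

Let $\Pi_j$, $j\ge0$, be the spectral projection of $\Sigma$ for $[2^j\lambda,2^{j+1}\lambda)$. Put
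$$\Lambda_j=\Sigma^{-1/2}\sum_{i\ge j}\Pi_i,\qquad\epsilon_j=(2^j\lambda)^{-1/2}.$$
Let $c_r$ be the coefficient of $z^r$ in $e^{z+z^2/2}$. Evaluation at $z=\sqrt r$ shows that $c_r\sqrt{r!}\le e^{3r/2}$. We claim that
$$\|\kappa_r(\theta,\Lambda_j\,\cdot,\dots,\Lambda_j\,\cdot)\|_{HS}\le2c_r\,\epsilon_j^{r-2}\langle\theta,\Sigma\theta\rangle^{1/2}.\tag{5.4}$$

Indeed, $\kappa_r$ is a linear combination of tensors $\sum_x\rho_xu_x^{\otimes k}\otimes\Delta_x^{\otimes l}$ with permuted slots, where $k+2l=r$. The absolute values of the coefficients sum to $c_r$. By (5.2), $u_x=L_x^{1/2}o_x$ and $\Delta_x=L_x^{1/2}O_xL_x^{1/2}$, with $|o_x|\le1$ and $\|O_x\|\le1$.

Consider the corresponding product of factors $o_x$ and $O_x$. Single out a second slot: the partner of the first slot if that belongs to an $O_x$, and any other slot otherwise. Insert $L_x^{1/2}\theta$ in the first slot. Apply $\Lambda_jL_x^{1/2}$, whose Hilbert–Schmidt norm is at most $\epsilon_j$, in the $r-2$ slots other than these two. The result $E_x$ satisfies
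$$\|E_x\|_{HS}\le\epsilon_j^{r-2}\langle\theta,L_x\theta\rangle^{1/2}.$$
Now apply $\Lambda_jL_x^{1/2}$ in the second slot and sum with weights $\rho_x$. Since $\sum_x\rho_x\Lambda_jL_x\Lambda_j\preceq2I$, Cauchy–Schwarz bounds the norm of the sum by $(2\sum_x\rho_x\|E_x\|_{HS}^2)^{1/2}$. With (5.2) this proves (5.4).

Decompose every slot of $\kappa_r$ by the projections $\Pi_j$. Let $\omega(j_1,\dots,j_r)$ be zero unless $j_1$ is the minimum of the indices, and in that case let it be the reciprocal of the number of minimal indices. By symmetry, inserting the factor $r\omega$ does not change $\langle\kappa_r,\nabla^rF\rangle$. Gaussian integration by parts in the last $r-1$ slots gives
$$\langle\kappa_r,E\nabla^rF(\zeta)\rangle=E\langle b_r,\nabla F(\zeta)\rangle.$$
Here $\langle\theta,b_r\rangle$ is $r$ times the Wick polynomial of degree $r-1$ in $\Sigma^{-1/2}(\zeta-\mu_\alpha)$ with kernel
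$$A_r=\sum_{j_1,\dots,j_r}\omega\,\kappa_r(\Pi_{j_1}\theta,\Sigma^{-1/2}\Pi_{j_2}\,\cdot,\dots,\Sigma^{-1/2}\Pi_{j_r}\,\cdot).$$
The blocks of $A_r$ indexed by $(j_2,\dots,j_r)$ are orthogonal. In a block whose least index is $j$, the first argument is $\sum_{i<j}\Pi_i\theta+\omega'\Pi_j\theta$ for some $0<\omega'\le1$. Apply (5.4) to these two parts separately. For $r\ge3$ we get
$$\|A_r\|_{HS}^2\le8c_r^2\sum_j\epsilon_j^{2(r-2)}\sum_{i\le j}2^{i+1}\lambda|\Pi_i\theta|^2\le Cc_r^2\lambda^{-(r-3)}|\theta|^2.$$
By (B),
$$\|\langle\theta,b_r\rangle\|_p\le r\sqrt{(r-1)!}\;p^{(r-1)/2}\|A_r\|_{HS}\le C^rp\,(p/\lambda)^{(r-3)/2}|\theta|.$$
For large $C_0$ the series $b=\sum b_r$ converges in $L^p$, and (5.3) holds for polynomials. The density of $\zeta_x$ relative to the law of $\zeta$ is square integrable, because $\|\Sigma^{-1/2}\Delta_x\Sigma^{-1/2}\|\le1/\lambda<1$. Polynomials are dense in the Gaussian Sobolev space $W^{1,2}$, so (5.3) extends to smooth compactly supported $F$.

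*Step 3: the coupling.* By the forward equation of the chain and (5.3), $Y_t$ satisfies the hypothesis of (A). The velocity vanishes once all points have been revealed. Hence, for every $t_1$, there is a coupling with
$$\|\langle\theta,Y_{t_1}-Y_0\rangle\|_p\le Cp|\theta|\int_0^\infty\min(1,Ne^{-t})^{1/p}dt=Cp(\log N+p)|\theta|.$$
Let $\eta\sim N(0,\lambda I)$ be independent of $S$ and $S^*$. Then $Y_0$ is distributed as $VS^*+\eta$. In the original construction $Y_t$ can be realized so that it tends to $VS+\eta$ in $L^p$. Since $\|\langle\theta,\eta\rangle\|_p\le Cp|\theta|$, the lemma follows by taking $t_1$ large. ∎

To finish, let $S$ be the vector of counts of the $T_n$ in the $N^d$ unit cells. Its generating polynomial is stable by Section 4. Consider the dyadic boxes of cells, and put $\ell=(2+\log_2N)^d$. Each cell lies in at most $\ell$ dyadic boxes, and each $(0,t]$ with integer $t$ is a disjoint union of at most $\ell$ of them.

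Let $V$ be the incidence matrix of boxes and cells, divided by $2\sqrt\ell$. Its columns have norm at most $1/2$, and $Z(t)=\langle\theta_t,V(S-ES)\rangle$ with $|\theta_t|\le2\ell$. Take $p=2a\log N$. Lemma 5.2 gives $\|Z(t)-G(t)\|_p\le Cp^2\ell$ at every grid point.

There are $(N+1)^d\le e^{dp}$ grid points, so by (4.1),
$$\big\|\sup|Z-G|\big\|_p\le Cp^2\ell.$$
Markov's inequality, at $e$ times this level, proves Theorem 2. ∎

## REFERENCES

[1] AMBROSIO, L., N. GIGLI & G. SAVARÉ, *Gradient flows in metric spaces and in the space of probability measures.* Birkhäuser, 2005.

[2] BERTHET, P. & D.M. MASON, *Revisiting two strong approximation results of Dudley and Philipp.* arXiv:math/0612701.

[3] BONIS, T., *Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem.* Probab. Theory Related Fields 178 (2020) pp. 827-860.

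[4] BORCEA, J., P. BRÄNDÉN & T.M. LIGGETT, *Negative dependence and the geometry of polynomials.* J. Amer. Math. Soc. 22 (2009) pp. 521-567.

[5] CATTANEO, M.D., R.P. MASINI & W.G. UNDERWOOD, *Higher-order Yurinskii coupling.* arXiv:2611.41795.

[6] CATTANEO, M.D. & R.R. YU, *Strong approximations for empirical processes indexed by Lipschitz functions.* arXiv:2406.04191.

[7] CHATTERJEE, S., *A new approach to strong embeddings.* Probab. Theory Related Fields 152 (2012) pp. 231-264.

[8] ELDAN, R., D. MIKULINCER & A. ZHAI, *The CLT in high dimensions: quantitative bounds via martingale embedding.* Ann. Probab. 48 (2020) pp. 2494-2524.

[9] GHOSH, S., T.M. LIGGETT & R. PEMANTLE, *Multivariate CLT follows from strong Rayleigh property.* Proc. ANALCO, SIAM, 2017.

[10] JANSON, S., *Gaussian Hilbert spaces.* Cambridge Univ. Press, 1997.

[11] KOMLÓS, J., P. MAJOR & G. TUSNÁDY, *An approximation of partial sums of independent RV's and the sample DF. I.* Z. Wahrsch. Verw. Gebiete 32 (1975) pp. 111-131.

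[12] LEDOUX, M. & M. TALAGRAND, *Probability in Banach spaces.* Springer, 1991.

[13] LOVÁSZ, L., J. SPENCER & K. VESZTERGOMBI, *Discrepancy of set-systems and matrices.* European J. Combin. 7 (1986) pp. 151-160.

[14] MARCUS, A.W., D.A. SPIELMAN & N. SRIVASTAVA, *Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem.* Ann. of Math. 182 (2015) pp. 327-350.

[15] MASON, D.M. & W.R. VAN ZWET, *A refinement of the KMT inequality for the uniform empirical process.* Ann. Probab. 15 (1987) pp. 871-884.

[16] RUDELSON, M. & R. VERSHYNIN, *Sampling from large matrices: an approach through geometric functional analysis.* J. ACM 54 (2007), article 21.

[17] SAKHANENKO, A.I., *Convergence rate in the invariance principle for non-identically distributed variables with exponential moments.* In: Advances in Probability Theory: Limit Theorems for Sums of Random Variables, Optimization Software, 1985, pp. 2-73.

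[18] SCHRIJVER, A., *Theory of linear and integer programming.* Wiley, 1986.

[19] SHORACK, G.R. & J.A. WELLNER, *Empirical processes with applications to statistics.* Wiley, 1986.

[20] VAN ZUIJLEN, M.C.A., *Some properties of the empirical distribution function in the non-i.i.d. case.* Ann. Statist. 4 (1976) pp. 406-408.
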